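# Tree Search under Sticky Actions: Logarithmic Overestimation and the Limits of Off-Policy Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search over a pre-trained value function overestimates. With deterministic transitions, $A$ actions and independent $\mathcal N(0,\sigma^2)$ errors at the leaves, the bias at depth $d$ is about $\sigma\sqrt{2d\log A}$ before discounting. Bellman-Corrected Tree Search (BCTS) is built on cancelling this bias. We determine what becomes of it under sticky actions, the standard stochastic Atari protocol, in which the emulator repeats its last action with probability $\zeta$. We keep the independent Gaussian errors and assume that different executed action sequences reach different states. For fixed $\zeta$, $A$ and frame skip, the worst-case bias of exact expectimax search is
$$\sigma\,\frac{\log d-\log\log d}{\sqrt{\log(1/(1-\zeta))}}+O(\sigma).$$
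It is unbounded but only logarithmic, and its leading terms do not depend on $A$. We then show that the same quantity limits every depth-$d$ correction. For known noise levels we find, to leading order as $d\to\infty$, the smallest advantage at which a rule can reliably decide whether to overrule the pre-trained policy. Below it, no rule beats a coin flip in the worst case, even with exact values at all interior nodes. Above it, subtracting half of the worst-case bias succeeds.

## 1 Introduction

A pre-trained agent can be improved by expanding a search tree and scoring its leaves with the agent's own value function. Hallak et al. [7] observed that this can also hurt, because the maximum over many noisy leaves is biased upward, most of all off-policy. They computed the bias for independent Gaussian errors and designed BCTS to cancel it.

Their analysis assumes deterministic transitions. They remark that it can be extended to stochastic ones, and that their Atari environments are nearly deterministic. We ask how far it extends. The natural test case is the sticky-action protocol of Machado et al. [9], in which a change of action may take effect late or not at all.

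There are two natural guesses. The tree still has exponentially many leaves, which suggests that the bias still grows like $\sqrt d$. On the other hand, chance nodes average the errors, which suggests that it stays bounded. Both guesses are wrong, as the table shows. Here $\lambda=\log(1/(1-\zeta))$, errors are independent Gaussians on a tree, and all parameters except $d$ are fixed.

| Dynamics | Search | Worst-case bias, in units of $\gamma^d\sigma$ |
|---|---|---|
| Deterministic | Action sequences | $(1+o(1))\sqrt{2d\log A}$ [7] |
| Sticky | Expectimax | $(\log d-\log\log d)/\sqrt\lambda+O(1)$ |
| Sticky | Action sequences | $\Theta(\sqrt{\log d})$ |
| All transition probabilities at most $\rho<1$ | Expectimax | $O(1)$ |

The logarithm comes from timing. Holding the current action is safe, so a planner can choose among many leaves by choosing *when* to switch, at a fixed risk per switch. After a failed switch it can aim at a new leaf.

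The same mechanism gives a lower bound for all corrections. We hide real value along a randomly timed policy, including all of its fallback branches, so that the resulting tree is statistically indistinguishable from pure noise.

**Contributions.** In this model: (1) We determine the expectimax bias up to an additive constant for fixed $\zeta$, and up to a constant factor for all depths and all $\zeta\le1/2$. (2) We show that the logarithm needs both feedback and a nearly safe action. (3) We prove an asymptotically sharp lower bound for every depth-$d$ rule and match it with a simple correction.

## 2 Preliminaries

There are $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. The pre-trained policy is $\pi_o$, its value is $Q^{\pi_o}$, and the available estimate is $\hat Q^{\pi_o}$. Logarithms are natural.

**Sticky actions.** A step lasts $h\ge1$ frames. In each frame the emulator independently repeats the last executed action with probability $\zeta\in(0,1)$, and otherwise executes the commanded one. Write $q=1-\zeta$ and $\lambda=\log(1/q)$. The state records the last executed action $u$.

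- Commanding $u$, or *holding*, leads surely to the *held child*.
- Commanding $a\ne u$, or *switching*, leads with probability $q\zeta^i$ to the child $(a,i)$, where $i\in\{0,\dots,h-1\}$ is the delay. With probability $\zeta^h$ it leads to the held child.

The *label* of a child is its last executed action. As in [7], different executed sequences are assumed to reach different states. The states thus form a tree, in which each state has a held child and $S=(A-1)h$ others.

**Tree search.** The leaves are the states at depth $d$. A *table* $x$ assigns a number to every *entry*, meaning a pair of a leaf and an action. Expectimax computes
$$V_x(\ell)=\max_a x(\ell,a)\ \text{ at leaves},\qquad V_x(v)=\max_a\sum_cP(c\mid v,a)V_x(c)\ \text{ elsewhere}.$$
Equivalently, $V_x(v)=\max_\pi\langle P^\pi,x\rangle$, where $P^\pi$ is the distribution over entries induced by an adaptive policy $\pi$ started at $v$.

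Let $Z$ be a table of independent standard normals, and define
$$b_k=\mathbb E\,V_Z(v)\quad\text{for }v\text{ of height }k.$$
Since holding is allowed, $0<b_0\le b_1\le\cdots$. For every table $\theta$,
$$V_\theta+\sigma\langle P^{\pi^*},Z\rangle\le V_{\theta+\sigma Z}\le V_\theta+\sigma V_Z,\tag{1}$$
where $\pi^*$ is optimal for $\theta$. The right inequality is an equality for constant $\theta$. Hence $\sigma b_k$ is exactly the worst-case bias.

**The decision at the root.** Let $G(\ell)$ be the discounted reward on the path to $\ell$, which the search observes. Put $\theta(\ell,a)=\gamma^{-d}G(\ell)+Q^{\pi_o}(\ell,a)$, and define $\hat\theta$ likewise from $\hat Q^{\pi_o}$. At the root $s$, the $d$-step value is
$$Q_d(s,a)=\gamma^d\sum_cP(c\mid s,a)V_\theta(c).$$
Let $Y_u$ be $V_\theta$ at the held child. For $a\ne u$, let $Y_a$ be the average of $V_\theta$ over the children $(a,i)$, with weights $q\zeta^i/(1-\zeta^h)$. Then $Q_d(s,a)=\gamma^d[(1-\zeta^h)Y_a+\zeta^hY_u]$ for all $a$. With $o=\pi_o(s)$, the normalized advantage of the pre-trained action is
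$$\Delta=\frac{Q_d(s,o)-\max_{a\ne o}Q_d(s,a)}{\gamma^d(1-\zeta^h)}=Y_o-\max_{a\neq o}Y_a .$$
Define $\hat Y_a$ and $\hat\Delta$ in the same way from $\hat\theta$. A rule *errs* if it keeps $o$ when $\Delta<0$ or overrules it when $\Delta>0$. This is the decision that the BCTS penalty affects.

We use the two assumptions of [7], with the executed first action in place of the commanded one.

**Assumption 1.** The entries of $\hat\theta-\theta$ are independent centered Gaussians. Their standard deviation is $\sigma_o$ below the children of $s$ labelled $o$, and $\sigma_e$ elsewhere, with $0<\sigma_o<\sigma_e$.

**Assumption 2.** The table $\theta$ is constant on each of these two sets of entries.

Assumption 2 is used only in Corollary 4.3.

## 3 The Bias under Sticky Actions

### 3.1 A logarithmic law

**Theorem 3.1.** Fix $A$ and $h$.

1. For fixed $\zeta\in(0,1)$, as $d\to\infty$,
$$b_d=\frac{\log d-\log\log d}{\sqrt\lambda}+O(1).$$
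2. For all $d\ge1$ and $0<\zeta\le1/2$, with constants depending only on $A$ and $h$,
$$b_d=\Theta\!\left(\frac{\log(1+\sqrt{\zeta d})}{\sqrt\zeta}\right).$$

All proofs are in Appendix A. By part 2, the deterministic law has the right order exactly when $\zeta d=O(1)$. At the usual value $\zeta=1/4$, the coefficient of $\log d$ in part 1 is about $1.86$.

The upper bound uses only that each state has at most one nearly certain successor.

**Lemma 3.2.** Consider any tree in which each state has one distinguished child and at most $S\ge1$ others, each of the others having probability at most $q=e^{-\lambda}$ under every action. If $m,\varepsilon>0$ satisfy
$$m\ge A\big(1+\sqrt{2\pi/\lambda}\big)\qquad\text{and}\qquad\sqrt\lambda\,m+\log(\varepsilon m)\ge\lambda/2,$$
then $\mathbb E V_Z\le m+(2S(S+1)d+1)\varepsilon$ at height $d$.

The lower bound comes from an explicit strategy, which we use again in Section 4.

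**Stages.** A *stage* from state $v$ has a window $w$ and a position $t\in\{1,\dots,w\}$. The agent holds for $t-1$ steps, commands the cyclically next action once, and then holds for $w-t$ steps. The stage ends at a state $v[t,i]$ if the switch takes effect with delay $i$. Otherwise it ends at a state $v[\varnothing]$, which does not depend on $t$. These states are distinct and have equal depth. The stage *succeeds* if it ends at $v[t,0]$, which has probability $q$.

**Attempts.** An *attempt* runs stages with windows $w_1,\dots,w_J$ and stops at the first failure. If all stages succeed, the attempt is *completed*. The agent then holds until it reaches a leaf $\ell$ and takes a fixed action different from $\pi_o(\ell)$. The positions $(t_1,\dots,t_J)$ therefore select one of $W=w_1\cdots w_J$ entries, the *targets* of the attempt. No target lies below a state at which that attempt fails.

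**Lemma 3.3.** Let $J\ge2$ be an integer and $K\ge2$, with $dq^J\ge6KJ$. Set
$$w_j=\left\lfloor\frac{d\,q^{J-j+1}}{3KJ}\right\rfloor .$$
Make attempts until one is completed, starting none after step $d/3$. However the positions are chosen:

1. $\log(w_2\cdots w_J)\ge\lambda J(J-1)/2$.
2. The last attempt ends by step $2d/3$, and the expected number of attempts is at most $q^{-J}$.
3. Some attempt is completed with probability at least $1-1/K$.

Early stages are repeated often and get short windows. Late stages are rarely reached and get long ones. With $J\approx(\log d)/\lambda$, the search effectively maximizes over about $\exp(\log^2d/(2\lambda))$ leaves, rather than exponentially many.

### 3.2 What the logarithm depends on

The remark in [7] can also be read as maximizing over fixed command sequences, each scored by its distribution over trajectories. Such a search cannot retry.

**Proposition 3.4.** Fix $A,h,\zeta$. If the maximum defining $b_d$ is restricted to fixed sequences $(a_0,\dots,a_d)$, its expectation is $\Theta(\sqrt{\log d})$.

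If no action is nearly safe, the bias does not grow at all.

**Proposition 3.5.** In any tree with $A$ actions whose transition probabilities are all at most $\rho<1$, we have $\mathbb EV_Z\le\sqrt{2\log A}/(1-\sqrt\rho)$ at every height.

## 4 The Limits of Off-Policy Correction

Theorem 3.1 concerns one estimator. A better one might separate real value from noise by examining the whole tree, or by using Bellman errors at interior nodes. The next result shows that, to leading order in the worst case, this gains nothing over a fixed penalty. Write $\bar\sigma=(\sigma_o+\sigma_e)/2$.

**Theorem 4.1.** Fix $A,h,\zeta,\sigma_o,\sigma_e$, and let Assumption 1 hold.

1. Keep $o$ if and only if $\hat\Delta+\tfrac12(\sigma_e-\sigma_o)b_{d-1}\ge0$. For every $x>0$ and every instance with $|\Delta|\ge\bar\sigma(b_{d-1}+2x)$, this rule errs with probability at most $Ae^{-x^2/2}$.
2. Fix $\delta\in(0,1)$. Consider any randomized rule that sees $\hat\theta$, the dynamics, the rewards up to depth $d$, both noise levels, and the exact $Q^{\pi_o}$ at all interior states. There is an instance with $|\Delta|\ge(1-\delta)\bar\sigma b_{d-1}$ on which it errs with probability at least $1/2-o(1)$. The $o(1)$ term is as $d\to\infty$ and is uniform over rules.

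In the original units, the smallest gap that can be resolved reliably is therefore
$$(1+o(1))\;\gamma^d(1-\zeta^h)\,\frac{\sigma_o+\sigma_e}{2}\cdot\frac{\log d}{\sqrt\lambda}.$$

The deterministic penalty of [7, Lemma 3.4] is $\gamma^d(\sigma_e-\sigma_o+o(1))\sqrt{2d\log A}$. Under sticky actions it is too large by a factor of order $\sqrt d/\log d$. By inequality (7) below, expectimax with that penalty keeps $o$ with probability tending to one even when $\Delta=-c\sqrt d$, for any fixed $0<c<(\sigma_e-\sigma_o)\sqrt{2\log A}$.

The hard instances come from the following construction.

**Lemma 4.2.** Fix $A,h,\zeta$ and $\delta\in(0,1/2)$. On a tree of height $d\to\infty$ there is a random table $\xi$, independent of $Z$, such that:

1. $\xi(\ell,\pi_o(\ell))=0$ for every leaf $\ell$.
2. $V_\xi\ge(1-2\delta-o(1))(\log d)/\sqrt\lambda$ at the root, for every realization.
3. The total variation distance between the laws of $\xi+Z$ and $Z$ tends to zero.

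One hidden leaf would not suffice, because a leaf that takes many switches to reach is almost always missed. The table $\xi$ hides a new target behind each failed attempt, up to a cutoff.

Under Assumption 2, the picture is very different. The additive precision of Theorem 3.1 forces $V_Z$ to concentrate.

**Corollary 4.3.** Fix $A,h,\zeta$, and let Assumptions 1 and 2 hold with $\Delta\ne0$. At depth $k+1$, keep $o$ if and only if $\hat\Delta+(\sigma_e-\sigma_o)b_k\ge0$. Averaged over $k\in\{d,\dots,2d-1\}$, the error probability is $O(\sigma_e/(d|\Delta|))$.

At most depths, the full correction thus resolves advantages of order $1/d$ under Assumption 2. The corresponding scale in [7, Theorem 3.5] is $1/\sqrt d$. Without Assumption 2, order $\log d$ is necessary. So Assumption 2 is the worst case for the bias, but not for the decision.

## 5 Related Work

Overestimation of a maximum is a classical issue in reinforcement learning [11, 12]. The closest work is [7], whose error model and penalty-based approach we adopt. Dalal et al. [4] carry the extreme-value analysis over to beam search in language models. Viakhirev et al. [14] give distribution-free bounds on the bias of a selected candidate. Applied to our tree, the usual Gaussian bound in terms of the number of leaves gives only $O(\sqrt d)$. We know of no earlier determination of the bias, or of the resolvable gap, under sticky actions.

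The proofs borrow several ideas. Lemma 3.2 compares expectimax with a weighted version of the recursion $X\mapsto(X+X'-1)_+$, studied through generating functions by Collet et al. [3] and by Derrida and Retaux [5]. We replace the exponential by the solution of $F'(x)=F(qx)$, a type of equation that goes back to Mahler [10]. Normal approximation for hierarchical recursions [6] treats averaging rules, whereas a held action can pass an extreme value up the tree unchanged.

Using a free symbol to carry information through timing is familiar from channel capacity per unit cost [13]. Arias-Castro et al. [1] found the threshold for detecting one planted path in a tree; here an entire contingent policy must be hidden. Our fractional-moment estimate follows the method of Kahane and Peyrière [8].

## 6 Discussion

Under sticky actions, the order of the deterministic bias is correct up to depth about $1/\zeta$. Beyond that depth the bias is logarithmic, and it also sets the worst-case limit for every correction.

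The results have limits. They assume independent errors and no merging of states, and the matching rule needs the two noise levels. They concern exact expectations over transitions, not a search that samples one successor per action. The sharp constants are asymptotic and give no numerical prescription for the depths $d\le4$ tested in [7]. Finally, Corollary 4.3 is an average over depths; we have not proved it at every depth.

## A Theory: Proofs

We use the following standard facts; see, for example, [2].

- An $L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with variance proxy $L^2$.
- The expected maximum of $n$ centered sub-Gaussian variables with proxy $L^2$ is at most $L\sqrt{2\log n}$.
- The expected maximum $g_n$ of $n$ independent standard normals satisfies $g_n\ge\sqrt{2\log n}-O(1)$ and $g_n\ge c\sqrt{\log n}$.
- Sudakov's inequality: $n$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log n}$.

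Here $c>0$ is an absolute constant.

### A.1 Proof of Lemma 3.2

For $x\ge0$ define
$$F(x)=\sum_{j\ge0}q^{j(j-1)/2}\frac{x^j}{j!}.$$
Then $F(x)\ge1+x$ and $F'(x)=F(qx)$. Comparing the coefficients of $x^iy^j$ gives $F(x+y)\le F(x)F(y)$. Put $D=2S$. We claim that
$$F((x-D)_+)\le F(x)-D\big[F((qx-D)_+)-1\big].\tag{2}$$
For $x\le D$ the bracket vanishes. For $x>D$,
$$F(x)-F(x-D)=\int_{x-D}^xF(qt)\,dt\ge D\,F(q(x-D))\ge D\,F((qx-D)_+),$$
which proves (2).

**A dominating recursion.** Let $m_k=m+k(S+1)D\varepsilon$, and put $X(v)=(V_Z(v)-m_k)_+/\varepsilon$ for $v$ of height $k$. Let $c_0$ be the distinguished child of $v$. It has probability at most $1$ and the others have probability at most $q$, so
$$X(v)\le\Big(X(c_0)+q\sum_{c\ne c_0}X(c)-(S+1)D\Big)_+\le(X(c_0)-D)_++\sum_{c\ne c_0}(qX(c)-D)_+ .$$
Let $X_0$ have the law of $X$ at a leaf. Define
$$X_{k+1}=(X_k^{(0)}-D)_++\sum_{i=1}^S(qX_k^{(i)}-D)_+,$$
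where the $X_k^{(i)}$ are independent copies of $X_k$. Sibling subtrees are independent, so by induction $X_k$ stochastically dominates $X(v)$ at height $k$.

**The leaves.** Using $e^{-(m+y)^2/2}\le e^{-m^2/2-my}$ and integrating term by term,
$$\mathbb EF(X_0)-1\le A\int_0^\infty F(y/\varepsilon)e^{-m^2/2-my}\,dy=\frac Am\,e^{-m^2/2}\sum_{j\ge0}q^{j(j-1)/2}(\varepsilon m)^{-j}.$$
By the second hypothesis, the $j$-th term of the sum is at most
$$e^{j\sqrt\lambda m-\lambda j^2/2}=e^{m^2/2}\,e^{-\lambda(j-m/\sqrt\lambda)^2/2}.$$
The last factor sums over $j$ to at most $1+\sqrt{2\pi/\lambda}$. The first hypothesis now gives $\mathbb EF(X_0)\le2$.

**The induction.** Suppose $\varphi=\mathbb EF(X_k)\le2$, and put $\psi=\mathbb EF((qX_k-D)_+)-1\ge0$. Submultiplicativity, independence and (2) give
$$\mathbb EF(X_{k+1})\le(\varphi-D\psi)(1+\psi)^S\le\varphi\,e^{-D\psi/\varphi+S\psi}\le\varphi .$$
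Thus $\mathbb EX_d\le\mathbb EF(X_d)-1\le1$, and $\mathbb EV_Z\le m_d+\varepsilon$. ∎

### A.2 Proof of Lemma 3.3

We have $w_j\ge\lfloor2q^{-(j-1)}\rfloor\ge q^{-(j-1)}$, which gives part 1.

An attempt lasts at most $\sum_jw_j\le d/3$ steps and is completed with probability $q^J$. This gives part 2.

The expected duration of an attempt is $\sum_jq^{j-1}w_j\le dq^J/(3K)$. Durations and completions depend only on the delays, and are independent and identically distributed across attempts. Without the cutoff, Wald's identity bounds the expected time to the first completion by $d/(3K)$. By Markov's inequality, this time exceeds $d/3$ with probability at most $1/K$. This gives part 3. ∎

### A.3 Proof of Theorem 3.1

Write $\Lambda_d=(\log d-\log\log d)/\sqrt\lambda$.

**Upper bounds.** For part 1, take $\varepsilon=1/d$ and $m=\Lambda_d+C_1$ in Lemma 3.2. Then
$$\sqrt\lambda\,m+\log(\varepsilon m)=\sqrt\lambda\,C_1+\log(m/\log d).$$
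Since $m/\log d\to\lambda^{-1/2}$, both hypotheses hold for a suitable constant $C_1$ and all large $d$. Hence $b_d\le\Lambda_d+O(1)$.

For part 2, note that $\zeta\le\lambda\le\min(2\zeta,\log2)$. If $\lambda d\le1$, bound $V_Z$ by the largest of the $A(S+1)^d$ entries, which gives $b_d=O(\sqrt d)$. If $\lambda d>1$, take
$$m=A(1+\sqrt{2\pi})\,\frac{1+\log(\lambda d)}{\sqrt\lambda},\qquad\varepsilon=\frac md .$$
The first hypothesis of Lemma 3.2 holds because $\lambda\le1$. The second holds because $\varepsilon m\ge1/(\lambda d)$. Hence $b_d=O(m)$.

**A recursion for the lower bounds.** Run the strategy of Lemma 3.3 with $K=2$. In each attempt, aim at the target with the largest entry of $Z$. If no attempt is completed, act optimally for $Z$ from the state where the last one failed. For each $Z$ this is an adaptive policy, so its value is at most $V_Z$.

Condition on the sequence of delays, which is independent of $Z$. Every failure leads to a subtree containing none of the targets examined so far, so the entries there are still independent standard normals. A completed attempt therefore has conditional expected payoff $g_W$.

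If no attempt is completed, the remaining height is at least $d'=\lceil d/3\rceil$, so the conditional expected payoff is at least $b_{d'}$. Hence $b_d\ge pg_W+(1-p)b_{d'}$ for some $p\ge1/2$. Since also $b_d\ge b_{d'}$,
$$b_d\ge\tfrac12(g_W+b_{d'}).\tag{3}$$

**Lower bound in part 1.** Take $J=\lfloor(\log d-\log\log d)/\lambda\rfloor-C_2$, where $C_2\ge0$ is an integer with $e^{\lambda C_2}\ge12/\lambda$. For large $d$ we have $dq^J\ge12(\log d)/\lambda\ge12J$, so Lemma 3.3 applies. It gives
$$g_W\ge\sqrt\lambda\,(J-1)-O(1)\ge\Lambda_d-O(1).$$
Since $\Lambda_d-\Lambda_{d'}=O(1)$, inequality (3) yields
$$\Lambda_d-b_d\le\tfrac12(\Lambda_{d'}-b_{d'})+O(1).$$
By induction, $\Lambda_d-b_d$ is bounded above.

**Lower bound in part 2.** Let $C_0\ge16$ be such that $\sqrt y\ge6\log y$ for all $y\ge C_0$. If $\lambda d\ge C_0$, take $J=\lfloor\log(\lambda d)/(2\lambda)\rfloor\ge2$. Then $dq^J\ge\sqrt{\lambda d}/\lambda\ge12J$. By (3),
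$$b_d\ge g_W/2=\Omega(\sqrt\lambda\,J)=\Omega\big(\log(\lambda d)/\sqrt\lambda\big).$$

If $\lambda d<C_0$ and $d\ge2$, make a single attempt with $J=\lfloor d/2\rfloor$ windows of length two, aimed at its best target. It is completed with probability at least $e^{-C_0}$. After a failure, acting optimally has nonnegative expected payoff. Thus $b_d\ge e^{-C_0}g_{2^J}=\Omega(\sqrt d)$. Finally, $b_1\ge b_0>0$. ∎

### A.4 Proofs of Propositions 3.4 and 3.5

**Proposition 3.4.** Put $\rho=\max(q,\zeta)<1$ and $a_{-1}=u$. Say that a command sequence has a *change* at $t<d$ if $a_t\ne a_{t-1}$. At most $A(Ad)^j$ sequences have exactly $j$ changes.

Along a trajectory, call a step *risky* if its command differs from the last executed action. Each outcome of a risky step has probability at most $\rho$. A change at $t$ forces step $t-1$ or step $t$ to be risky. Every trajectory of a sequence with $j$ changes therefore has at least $j/2$ risky steps.

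A leaf determines its trajectory, so every entry has probability at most $\rho^{j/2}$. The score $\langle P,Z\rangle$ of the sequence then has variance at most $\rho^{j/2}$. Summing the expected maximal absolute score over $j$ gives the upper bound
$$\sum_{j\ge0}\rho^{j/4}\sqrt{2\log\big(2A(Ad)^j\big)}=O(\sqrt{\log d}).$$

For the lower bound, fix $a\ne u$. Consider the $d$ sequences that command $u$ before step $t$ and $a$ from then on, for $0\le t<d$. The leaf reached by an immediate switch at $t$ has probability $q$ under the $t$-th sequence, and probability zero under every later one. The scores are thus at pairwise distance at least $q$, and Sudakov's inequality applies. ∎

**Proposition 3.5.** At height $k\ge1$, each action value $\sum_cP(c\mid v,a)V_Z(c)$ is a maximum of linear forms in $Z$. Their coefficient vectors are probability vectors with entries at most $\rho^k$. The action value is therefore $\rho^{k/2}$-Lipschitz. Maximizing over the $A$ actions raises the largest mean by at most $\rho^{k/2}\sqrt{2\log A}$. The same bound holds at the leaves, with $k=0$. Sum over $k\ge0$. ∎

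### A.5 Proof of Lemma 4.2

**Construction.** Set
$$J=\Big\lfloor\frac{(1-\delta)\log d}{\lambda}\Big\rfloor,\qquad K=\log d,\qquad R=\Big\lceil\frac{2\log d}{\log(1/\zeta)}\Big\rceil,\qquad\mu=\frac{(1-2\delta)\log d}{\sqrt\lambda}.$$
For large $d$, Lemma 3.3 applies and every $w_j\ge d^{\delta/2}$.

Draw a random policy that follows the strategy of Lemma 3.3. At every state where a stage starts, its position is drawn independently and uniformly. The policy also gives up after $R$ consecutive attempts that each end at the state $v[\varnothing]$ of their first stage.

Let $\xi=\mu$ on every target that this policy can reach by a completed attempt, and let $\xi=0$ elsewhere. Part 1 holds by the definition of targets.

Fix any realization of the positions. By a union bound over attempts, the additional cutoff is triggered with probability at most $q^{-J}\zeta^R\le1/d$. Following the policy therefore gives $V_\xi\ge\mu(1-1/K-1/d)$, which is part 2.

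**Likelihood ratios.** All ratios below compare the law of the observed entries under a state with pure noise. All expectations are under pure noise.

For $2\le j\le J$, let $L_j(v)$ be the ratio when stage $j$ starts at $v$. Let $L_{1,r}(v)$ be the ratio when a new attempt is due at $v$ and the cutoff counter equals $r$. It equals $1$ if $r=R$ or if $v$ is deeper than $d/3$. For a completed attempt, $L_{J+1}(v)=e^{\mu x-\mu^2/2}$, where $x$ is the observed entry at the target.

Conditioning on the position gives
$$L_j(v)=L_{1,0}(v[\varnothing])\cdot\frac1{w_j}\sum_{t=1}^{w_j}L_{j+1}(v[t,0])\prod_{i=1}^{h-1}L_{1,0}(v[t,i]).\tag{4}$$
Unless it equals $1$ by a cutoff, $L_{1,r}(v)$ satisfies (4) with $j=1$ and first factor $L_{1,r+1}(v[\varnothing])$. The ratios on the right depend on disjoint sets of entries, so they are independent. Each has mean one.

Write $M(L)=\mathbb EL^{1+\delta}$. Then $M(L_{J+1})=e^{\delta(1+\delta)\mu^2/2}$. For independent nonnegative $U_1,\dots,U_w$ of mean one,
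$$M\Big(\frac1w\sum_tU_t\Big)\le1+w^{-\delta}\max_tM(U_t).\tag{5}$$
To see this, use
$$\Big(\sum_tU_t\Big)^{1+\delta}\le\sum_tU_t\Big(U_t^\delta+\Big(\sum_{t'\ne t}U_{t'}\Big)^\delta\Big).$$
By independence and Jensen's inequality, the right side has expectation at most $w\max_tM(U_t)+w^{1+\delta}$.

**Induction on height.** Put $\kappa=5\cdot2^{h-1}w_1^{-\delta}$. Since $\kappa=O(d^{-\delta^2/2})$ and $R=O(\log d)$, we have $(1+\kappa)^R\to1$. Take $d$ large enough that $(1+\kappa)^R\le2$ and $2^hw_j^{-\delta}\le1/2$ for all $j$. We claim that
$$M(L_{1,r}(v))\le(1+\kappa)^{R-r}\quad\text{for all }v\text{ and }0\le r\le R.\tag{6}$$
This is immediate when $L_{1,r}(v)=1$. Otherwise, assume (6) at all states strictly below $v$. Let $M_j$ be the largest value of $M(L_j)$ over states at which stage $j$ of the attempt from $v$ can start, and let $M_{J+1}=M(L_{J+1})$.

Every restart factor has moment at most $2$. So (4) and (5) give
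$$M_j\le2+2^hw_j^{-\delta}M_{j+1}\qquad(2\le j\le J).$$
Iterating,
$$M_2\le4+2^{hJ}(w_2\cdots w_J)^{-\delta}\,e^{\delta(1+\delta)\mu^2/2}.$$
By Lemma 3.3, the logarithm of the last term is at most
$$\frac{\delta\log^2d}{2\lambda}\Big[(1+\delta)(1-2\delta)^2-(1-\delta)^2\Big]+O(\log d).$$
The bracket equals $-\delta(1+\delta-4\delta^2)$, which is negative. Hence $M_2\le5$ for all sufficiently large $d$, uniformly in $v$.

Applying (4) and (5) to the first stage,
$$M(L_{1,r}(v))\le(1+\kappa)^{R-r-1}\big(1+2^{h-1}w_1^{-\delta}M_2\big)\le(1+\kappa)^{R-r}.$$
This proves (6).

At the root, $L=L_{1,0}$ therefore satisfies $M(L)\to1$. By Jensen's inequality, the Kullback–Leibler divergence satisfies $\mathbb E[L\log L]\le\delta^{-1}\log M(L)\to0$. Pinsker's inequality gives part 3. ∎

### A.6 Proof of Theorem 4.1

Write $b=b_{d-1}$. Let $\sigma_a$ be the noise level under label $a$, and let $Y_a(Z)$ be $Y_a$ computed from the table $Z$.

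**Part 1.** The variable $Y_a(Z)$ is $1$-Lipschitz in $Z$ and has mean $b$. By (1), each of the events
$$\hat Y_a\ge Y_a+\sigma_a(b+x),\qquad\hat Y_a\le Y_a-\sigma_ax$$
has probability at most $e^{-x^2/2}$. Exclude the second event for $o$ and the first for all other actions. Then, with probability at least $1-Ae^{-x^2/2}$,
$$\hat\Delta>\Delta-\sigma_eb-2\bar\sigma x.\tag{7}$$
Alternatively, exclude the first event for $o$ and the second for the best other action. Then, with probability at least $1-2e^{-x^2/2}$,
$$\hat\Delta<\Delta+\sigma_ob+2\bar\sigma x.$$
After adding $(\sigma_e-\sigma_o)b/2$, the two right sides become $\Delta\mp\bar\sigma(b+2x)$. This proves part 1.

**Part 2.** Every table $\theta$ arises from an instance with zero rewards before depth $d$. Indeed, give each transition out of a leaf $\ell$ a reward $y_\ell(a)$ depending on its label $a$, and give zero reward afterwards. If $u$ is the last executed action at $\ell$, then
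$$Q^{\pi_o}(\ell,a)=(1-\zeta^h)y_\ell(a)+\zeta^hy_\ell(u).$$
This is an invertible function of $y_\ell$. In these instances, the interior values of $Q^{\pi_o}$ depend only on the entries $\theta(\ell,\pi_o(\ell))$.

Put $\beta=(1-\delta)b$. Apply Lemma 4.2 at height $d-1$ with parameter $\delta/3$. By Theorem 3.1, $V_\xi\ge\beta$ for large $d$.

Start with the table equal to $(\sigma_e-\sigma_o)\beta/2$ under label $o$ and to zero elsewhere. Fix an action $e\ne o$ and define two priors.

- Under $H_+$, add an independent copy of $\sigma_o\xi$ below each child labelled $o$. Then $\Delta\ge\bar\sigma\beta$.
- Under $H_-$, add an independent copy of $\sigma_e\xi$ below each child labelled $e$. Then $\Delta\le-\bar\sigma\beta$.

The observed rewards and all interior values agree under the two priors. Each label has at most $h$ children. Under either prior, the law of $\hat\theta$ is therefore within $o(1)$, in total variation, of its law under the starting table.

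Consequently, the error probabilities of any rule under $H_+$ and $H_-$ sum to at least $1-o(1)$. Some instance in the support of one of the priors has error probability at least $1/2-o(1)$. ∎

### A.7 Proof of Corollary 4.3

Let $s_k=\mathbb E|V_Z(v)-b_k|$ for $v$ of height $k$. At a state of height $k+1$, compare holding with switching to one action $a$:
$$V_Z\ge Y_u(Z)+(1-\zeta^h)\big(Y_a(Z)-Y_u(Z)\big)_+ .$$
The variables $Y_a(Z)$ and $Y_u(Z)$ are independent, each with mean $b_k$. Jensen's inequality gives
$$b_{k+1}-b_k\ge(1-\zeta^h)\,\mathbb E\big(b_k-Y_u(Z)\big)_+=\tfrac12(1-\zeta^h)s_k .$$
By Theorem 3.1, $b_{2d}-b_d=O(1)$. Hence $\sum_{k=d}^{2d-1}s_k=O(1)$.

Under Assumption 2, $\hat Y_a=Y_a+\sigma_aY_a(Z)$ at depth $k+1$, so
$$\big|\hat\Delta+(\sigma_e-\sigma_o)b_k-\Delta\big|\le\sigma_e\sum_a|Y_a(Z)-b_k|.$$
By convexity, the right side has expectation at most $A\sigma_es_k$. Markov's inequality bounds the error probability by $A\sigma_es_k/|\Delta|$. Averaging over $k$ completes the proof. ∎
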